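# Correlated Sampling Can Nearly Square the Critical Width of Sample Trees for Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many successors must be drawn at each node of a sample tree if the probability of selecting a suboptimal first action is to decay exponentially in the number of trees, uniformly over all state spaces. Suppose there are $T\ge3$ periods, at most $K\ge2$ actions per state, total cost in $[0,1]$, and a sufficiently small gap $\Delta$ between the two best first actions. Put $L=\sqrt{T-2}/\Delta$. When the actions at a node are sampled independently, the critical width is $L\log K$, up to absolute constants. When their samples may be arbitrarily correlated, as in the analysis of Fu and Jin, width $O(L^2\log K)$ suffices, and for each $\delta>0$ width of order $L^{2-\delta}$ is necessary once $K$ exceeds a power of $L$ depending on $\delta$. Below our lower bounds, no procedure beats a coin toss in the worst case, however many trees it is given.

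*Keywords:* stochastic dynamic programming; sample trees; common random numbers; moment matching; approximate degree.

2020 Mathematics Subject Classification: Primary 90C40; Secondary 65C05, 41A10

## 1. Introduction

Suppose that the first action of a finite horizon stochastic dynamic program is to be chosen from $n$ independently simulated trees. Fu and Jin (2005) showed that one successor per action at each node is enough to make the probability of a wrong choice decay exponentially in $n$. They allow the successors drawn for different actions at a node to be correlated in any way, as happens under common random numbers. Their exponent, however, is at most of order $|\mathcal S|^{-(T-2)}$, where $\mathcal S$ is the state space and $T$ the horizon, and they leave the rate for infinite state spaces open.

We study when the dependence on $\mathcal S$ can be removed. The answer depends on the *width* of the trees, that is, the number of draws made at each node. Let $b_{\rm ind}$ and $b_{\rm cor}$ be the least widths at which some procedure has an exponential error bound free of $\mathcal S$, under independent and under arbitrarily correlated sampling. Suppose that the total cost lies in $[0,1]$, that there are at most $K$ actions per state, and that the gap $\Delta$ is small. With $L=\sqrt{T-2}/\Delta$, we prove

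$$c\,L\log K\;\le\; b_{\rm ind}\;\le\; C\,L\log K,$$

$$c_\delta\, L\min\{K^{\kappa},L^{1-\delta}\}\;\le\; b_{\rm cor}\;\le\; C\,L\min\{K,L\}\log K .$$

Here $c$ and $C$ are absolute and $\delta\in(0,1)$ is arbitrary. The constants $c_\delta,\kappa>0$, and the permitted range of $\Delta$ in the second line, depend only on $\delta$. Thus correlation, which costs nothing in the bound of Fu and Jin, changes the dependence on $K$ from logarithmic to polynomial. With polynomially many actions, it raises the critical width from order $L\log L$ to at least order $L^{2-\delta}$, and ordinary backward induction is then nearly optimal among all procedures.

Several lines of earlier work are closely related. Independent trees of a given width were used by Broadie and Glasserman (1997). Width of order $\Delta^{-2}$, up to logarithms and horizon factors, suffices for backward induction on any state space (Kearns, Mansour, and Ng 2002; see also Shapiro 2006). The lower bounds of Reaiche (2016) and the examples of Javeed and Milz (2026) concern sample average approximation, and so do not exclude better procedures. Multilevel estimators (Syed and Wang 2023; Şen, Hu, and Kuhn 2026) save work by making wide nodes rare, but still use them. For a single two-action decision after the first period, the order $1/\Delta$ is essentially contained in Tian, Kong, and Valiant (2017), and our lower bounds use the moment matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). To pass beyond $1/\Delta$, we encode in a correlated simulator the Boolean formulas of high approximate degree constructed by Sherstov (2022). To our knowledge, the effect of correlation and the sharp dependence of the critical width on the horizon are new.

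Our upper bound for independent sampling reads the quantum mean estimator of Kothari and O'Donnell (2023) as a family of polynomials, in the spirit of Beals et al. (2001). Quantum algorithms for nested problems (Sun, Wang, and Blanchet 2026; Raat et al. 2026) also have cost of order $1/\Delta$, times a power of a logarithm that grows with the horizon. Auxiliary values drawn from nonnegative polynomial kernels appear in the recent preprint [6] on optimal stopping.

Section 2 defines the trees and the critical width. Section 3 proves the two main theorems, and Section 4 discusses their scope. Two technical lemmas are proved in the appendices.

## 2. Problem Setting

A problem has horizon $T\ge3$, initial state $x_1$, and an arbitrary measurable state space. In period $k$ and state $x$ there is a set $\mathcal A_k(x)$ of at most $K$ actions, where $K\ge2$. Action $a$ incurs a cost $c_k(x,a)\ge0$ and leads to a state with law $p_k(\cdot|x,a)$. The discount factor is $\alpha\in(0,1]$, and costs are scaled so that

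$$\sum_{k=1}^T\alpha^{k-1}c_k(X_k,A_k)\le1$$

on every path. Let $Q(a)$ be the expected total cost of taking action $a$ first and acting optimally afterwards. We consider problems with *gap* at least $\Delta\in(0,1]$, meaning that some $a^*$ satisfies $Q(a^*)+\Delta\le Q(a)$ for all $a\ne a^*$. Throughout,

$$H=T-2,\qquad L=\sqrt H/\Delta .$$

A *sample tree of width $b$* for the first action $a$ is generated as follows.

(i) Draw one period-2 node from $p_1(\cdot|x_1,a)$.

(ii) At each node of period $k=2,\dots,T-1$, with state $x$, make $b$ independent *draws*. A draw is a vector of successor nodes, one for each $a'\in\mathcal A_k(x)$, with marginal laws $p_k(\cdot|x,a')$.

Different nodes are sampled independently, even if their states coincide. Under *independent sampling*, the components of a draw are independent. Under *correlated sampling*, they have an arbitrary joint law, which depends on $(k,x)$ and is part of the problem. The trees of Fu and Jin are the correlated trees of width 1.

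A *procedure* sees $n$ independent trees for each first action, including the states at their nodes, and selects a first action. It may be randomized, and it may know everything about the problem except the law of the transitions. Fix $T$, $K$, $\Delta$, and one of the two kinds of sampling.

- Width $b$ is *sufficient* if there are a procedure and a constant $\rho>0$ such that, for every $n$ and every problem, the probability of not selecting $a^*$ is at most $Ke^{-\rho n}$.
- Width $b$ is *useless* if, for every $n$ and every procedure, the supremum of that probability over finite-state problems with two first actions is at least $1/2$.

A wide tree contains a narrow one, so sufficiency passes to larger widths and uselessness to smaller ones. The *critical widths* $b_{\rm ind}$ and $b_{\rm cor}$ are the least sufficient widths under the two kinds of sampling.

## 3. Bounds on the Critical Width

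We begin by reducing lower bounds to a question about one node. A *type* is a probability law $\lambda$ for a vector $W\in\{0,1\}^K$, where $W_a=1$ will mean that action $a$ escapes a terminal penalty. Put

$$\Phi(\lambda)=\max_a\lambda(W_a=1).$$

Two probability distributions $\Pi_0,\Pi_1$ on types are *$b$-matched* if

$$\int\lambda^{\otimes b}\,d\Pi_0=\int\lambda^{\otimes b}\,d\Pi_1 .$$

We write $\pi_i=\int\Phi\,d\Pi_i$.

**Lemma 3.1:** Let $\Delta\le1/12$. If some $b$-matched pair satisfies

$$\pi_0\le\frac1{4H},\qquad \pi_1-\pi_0\ge\frac{3\Delta}{H},$$

then width $b$ is useless under correlated sampling. If the pair is supported on product laws, then width $b$ is useless under independent sampling.

*Proof.* Mixing $\Pi_1$ with $\Pi_0$, we may assume that $\pi_1=\pi_0+3\Delta/H\le1/(2H)$.

Fix $n$ and a large integer $M$. Besides $x_1$, there are an absorbing state and *live* states $(l,k,j)$, for $l\in\{1,2\}$, $2\le k\le T$, and $1\le j\le M$. The only cost is a discounted penalty of 1 for being live in period $T$. First action $l$ leads to $(l,2,j)$ with $j$ uniform.

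We choose the remaining transitions at random. Let $l^*$ be uniform on $\{1,2\}$. Give each live state $(l,k,j)$ with $k<T$ an independent type, drawn from $\Pi_1$ if $l=l^*$ and from $\Pi_0$ otherwise. To make a draw at such a state, sample $W$ from its type. Action $a$ leads to the absorbing state if $W_a=1$, and otherwise to $(l,k+1,j_a)$, where the $j_a$ are independent and uniform. Product types give independent sampling.

Let $\bar\Phi_{l,k}$ be the average of $\Phi$ over the types of the states $(l,k,\cdot)$. Backward induction gives

$$Q(l)=\prod_{k=2}^{T-1}(1-\bar\Phi_{l,k}).$$

As $M\to\infty$, the advantage of $l^*$ over the other action therefore converges in probability to

$$(1-\pi_0)^H-(1-\pi_1)^H\ge H(\pi_1-\pi_0)(1-H\pi_1)\ge 3\Delta/2 .$$

So, with probability $1-o(1)$, the problem has gap at least $\Delta$ and $a^*=l^*$.

Now consider an ideal experiment in which each live *node* receives a fresh type from the appropriate $\Pi_i$. Since the pair is $b$-matched, the law of the trees in this experiment does not depend on $l^*$. The real and ideal experiments can be coupled to agree unless some live state occurs at two nodes. The number of nodes is bounded independently of $M$, so that event has probability $O(1/M)$. Every procedure therefore misses $l^*$ with probability at least $1/2-o(1)$. Hence some realization with gap at least $\Delta$ has error probability at least $1/2-o(1)$. □

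The next lemma supplies the matched pairs. A *DNF formula* is a disjunction of terms, each a conjunction of literals. The *approximate degree* of $f:\{0,1\}^m\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $f$ on $\{0,1\}^m$.

**Lemma 3.2:** There are absolute constants $C_1\ge1$ and $c_1\in(0,1]$ with the following properties.

(i) If $b\ge C_1\sqrt H\log K$, then there is a $b$-matched pair, supported on product laws, with

$$\pi_0\le\frac1{4H},\qquad\pi_1-\pi_0\ge \frac{c_1\log K}{b\sqrt H}.$$

(ii) Let $f$ be a DNF formula in $m$ variables with fewer than $K$ terms, each having at most $w$ literals. Suppose that its approximate degree $d$ satisfies $d\ge C_1\sqrt m$ and $2^d\ge12w$. If $b\ge d\max\{1,\sqrt{H/m}\}$, then there is a $b$-matched pair with

$$\pi_0\le\frac1{4H},\qquad \pi_1-\pi_0\ge \frac{c_1d}{w\,b\sqrt{mH}}.$$

*Proof.* See Appendix A. □

We turn to upper bounds. The discounted cost accrued on the way to a node can be read from the tree, so we add it to the state. This leaves $Q$ unchanged and moves all costs to the last period. The cost-to-go functions then satisfy

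$$J_k(x)=\min_{a}\int J_{k+1}(x')\,p_k(dx'|x,a),$$

where $J_T$ is known and takes values in $[0,1]$.

Let $P_a$ be at most $K$ laws on $[0,1]$, with means $\mu_a$ and standard deviations $\sigma_a$. We call random variables $\hat\mu_a\in[0,1]$ *$N$-accurate* for these laws if

$$E[\xi^2]\le49,\qquad\text{where }\ \xi=\max_a\frac{|\hat\mu_a-\mu_a|}{\sigma_a/N+1/N^2}.\tag{1}$$

Errors of this form accumulate only as the square root of the horizon. The reason is the total variance principle, familiar from Azar, Munos, and Kappen (2013), which we apply through a quadratic potential.

**Lemma 3.3:** Let $N\ge16\sqrt H$. For $2\le k\le T$, let $V_k(x)\in[0,1]$ be random variables with $|V_T(x)-J_T(x)|\le N^{-2}$. Suppose that for $k<T$ we have $V_k(x)=\min_a\hat\mu_a$, where the $\hat\mu_a$ are $N$-accurate for the laws

$$P_a=\int \mathrm{Law}(V_{k+1}(x'))\,p_k(dx'|x,a).$$

Then $|E[V_2(x)]-J_2(x)|\le16\sqrt H/N$.

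*Proof.* Put $\theta=8\sqrt H/N\le1/2$ and $f_\pm(v)=v\pm\theta v^2$. Both functions are nondecreasing and 2-Lipschitz on $[0,1]$, and $\int f_\pm\,dP_a=f_\pm(\mu_a)\pm\theta\sigma_a^2$. For every $a$,

$$2|\hat\mu_a-\mu_a|\le\theta\sigma_a^2+\eta,\qquad\text{where }\ \eta=\frac{\xi^2}{\theta N^2}+\frac{2\xi}{N^2}.$$

Consequently,

$$f_+(\hat\mu_a)\le\int f_+\,dP_a+\eta,\qquad f_-(\hat\mu_a)\ge\int f_-\,dP_a-\eta .$$

Take the minimum over $a$ and then expectations. By (1), $E[\eta]\le56/(\theta N^2)$. Induction from period $T$ gives

$$E[f_+(V_2(x))]\le J_2(x)+\epsilon,\qquad E[f_-(V_2(x))]\ge J_2(x)-\epsilon,$$

with $\epsilon=\theta+N^{-2}+56H/(\theta N^2)\le16\sqrt H/N$. Finally, $f_-(v)\le v\le f_+(v)$. □

Sample means need of order $N^2\log K$ observations to be $N$-accurate. It takes far fewer to estimate, without bias, the *law* of an $N$-accurate variable.

**Lemma 3.4:** Let $N\ge1$ be an integer and $G=\{0,N^{-2},2N^{-2},\dots,1\}$. There are an integer $b=O(N\log K)$ and a function $g:G\times G^b\to\mathbb R$ with two properties. First, for every law $P$ on $G$,

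$$R_P(v)=E[g(v;Y_1,\dots,Y_b)],\qquad Y_i\sim P\ \text{ i.i.d.},$$

is a probability law on $G$. Second, for any at most $K$ laws $P_a$ on $G$, variables $\hat\mu_a\sim R_{P_a}$ are $N$-accurate.

*Proof.* See Appendix B. □

We can now prove the main results. The first determines the critical width for independent sampling in all three parameters.

**Theorem 3.1:** There are absolute constants $c,C>0$ such that, under independent sampling, for all $T\ge3$ and $K\ge2$:

(a) every width $b\ge CL\log K$ is sufficient;

(b) if $\Delta\le c$, every width $b\le cL\log K$ is useless.

**Remark 3.1:** Part (a) establishes that a uniform exponential rate exists. The exponent obtained is extremely small, and we do not propose the procedure for practical use.

*Proof.* (a) Take $N=\lceil64L\rceil$, and take $b$ and $g$ from Lemma 3.4. Let $V_T(x)$ be $J_T(x)$ rounded down to $G$. Define $V_k(x)$ as in Lemma 3.3, using independent $\hat\mu_a\sim R_{P_a}$.

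We estimate the laws of these variables by attaching a signed measure $\widehat\Lambda$ on $G$ to each node. At a period-$T$ node it is the unit mass at $V_T(x)$. At an earlier node, let $\widehat\Lambda_{a,1},\dots,\widehat\Lambda_{a,b}$ be the measures at the successors under action $a$, and put

$$\widehat R_a(v)=\sum_{y\in G^b}g(v;y)\prod_{i=1}^b\widehat\Lambda_{a,i}(y_i),\qquad
\widehat\Lambda(v)=\sum_{(v_a):\ \min_av_a=v}\ \prod_a\widehat R_a(v_a).\tag{2}$$

Given the state at the node, all the $\widehat\Lambda_{a,i}$ are independent, and by induction they have means $P_a$. Hence $\widehat R_a$ has mean $R_{P_a}$, and $\widehat\Lambda$ has mean $\mathrm{Law}(V_k(x))$. The second product in (2) is where independence across actions is needed.

For a tree with first action $a$, let $Z=\sum_vv\,\widehat\Lambda(v)$, computed at its period-2 node. Lemma 3.3 gives $|E[Z]-Q(a)|\le\Delta/4$. The possible values of $Z$ lie in a finite set determined by $T$, $K$, and $N$. So $|Z|\le B$ for a constant $B$ that does not depend on the problem. Select the first action with the smallest average of $Z$ over its $n$ trees. Hoeffding's inequality bounds the error probability by $K\exp(-n\Delta^2/(32B^2))$.

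(b) Let $\Delta\le\min\{1/12,\,c_1/(6C_1)\}$ and $b=\lfloor c_1L\log K/3\rfloor$. Then $b\ge C_1\sqrt H\log K$, and Lemma 3.2(i) gives $\pi_1-\pi_0\ge3\Delta/H$. Apply Lemma 3.1. □

The second theorem shows that no other procedure can dispense with the independence used in (2). It relies on the following result of Sherstov (2022): *for every $\varepsilon>0$ there are integers $w$ and $m_0$ such that, for each $m\ge m_0$, some DNF formula in $m$ variables, with at most $w$ literals per term, has approximate degree at least $m^{1-\varepsilon}$.*

**Theorem 3.2:** Under correlated sampling, the following hold for all $T\ge3$ and $K\ge2$.

(a) Every width $b\ge CL\min\{K,L\}\log K$ is sufficient, where $C$ is an absolute constant. If $b\ge CL^2\log K$, one may take $\rho=\Delta^2/8$.

(b) For each $\delta\in(0,1)$ there are $c_\delta,\kappa>0$, depending only on $\delta$, such that if $\Delta\le c_\delta$, every width

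$$b\le c_\delta\,L\min\{K^\kappa,L^{1-\delta}\}$$

is useless.

**Remark 3.2:** For $K=\lceil L^{1/\kappa}\rceil$ and small $\Delta$, the two theorems give $b_{\rm ind}=O_\delta(L\log L)$ and $b_{\rm cor}\ge c_\delta L^{2-\delta}$. By part (a), a separation of this size requires $K$ to grow at least polynomially in $L$.

*Proof.* (a) From $Kb$ correlated draws we obtain $b$ independent ones by assigning disjoint draws to different actions. Theorem 3.1 therefore shows that width $O(KL\log K)$ is sufficient.

Now let $N=\lceil64L\rceil$ and $b\ge2N^2\log(2K)$. Use ordinary backward induction within each tree, so that $V_T=J_T$ and each $\hat\mu_a$ is a sample mean of $b$ independent values. Bernstein's inequality gives

$$P\big(|\hat\mu_a-\mu_a|>\sigma_a\sqrt{2t/b}+t/b\big)\le2e^{-t}.$$

Taking $t=v\log(2K)$ and a union bound, we get $P(\xi>v)\le4^{1-v}$ for $v\ge1$, whatever the correlation. Thus (1) holds, and Lemma 3.3 bounds the bias by $\Delta/4$. The estimates lie in $[0,1]$, so averaging over trees gives error probability at most $K\exp(-n\Delta^2/8)$.

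(b) Take $w$ and $m_0$ from Sherstov's theorem with $\varepsilon=\delta/2$. Enlarge $m_0$ so that, for $m\ge m_0$, the bound $d\ge m^{1-\delta/2}$ implies $d\ge C_1\sqrt m$ and $2^d\ge12w$. Put

$$\beta=\frac{c_1}{6w},\qquad \kappa=\frac{1-\delta}{2w},\qquad m=\Big\lfloor\min\big\{\beta^2L^2,\ \tfrac12(K-1)^{1/w}\big\}\Big\rfloor,$$

and assume $\Delta\le\min\{\beta,1/12\}$.

If $m<m_0$, then $\min\{K^\kappa,L^{1-\delta}\}$ is bounded in terms of $\delta$. The claim then follows from Theorem 3.1(b), since independent sampling is a special case of correlated sampling.

If $m\ge m_0$, take Sherstov's formula in $m$ variables, and let $d$ be its approximate degree. It has at most $(2m)^w<K$ distinct terms. Let $b=\lfloor2\beta dL/\sqrt m\rfloor$. Since $\beta L\ge\max\{\sqrt m,\sqrt H\}$,

$$b\ge\beta dL/\sqrt m\ge d\max\{1,\sqrt{H/m}\}.$$

Lemma 3.2(ii) gives $\pi_1-\pi_0\ge c_1/(2\beta wL\sqrt H)=3\Delta/H$, so width $b$ is useless by Lemma 3.1. Finally,

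$$b\ge\beta L\,m^{(1-\delta)/2}\ge c_\delta L\min\{K^\kappa,L^{1-\delta}\}$$

for a suitable $c_\delta>0$. □

## 4. Extensions

The lower bounds extend in two directions.

- **Adaptive trees.** Consider a scheme that starts at most $n$ trees per first action and makes at most $b$ draws at any node. However adaptive it is, it can be run on complete trees generated in advance, so both lower bounds apply to it.

- **Fixed problems with uncountably many states.** In Lemma 3.1, replace the index $j$ of a live state by a freshly drawn type together with a uniform point of $[0,1]$. The two values of $l^*$ then give two fixed problems in which, almost surely, no live state repeats. A procedure that uses states only through their costs, their action sets, and tests of equality sees the same law in both. For each $n$, it therefore errs with probability at least $1/2$ on one of them. The procedure of Fu and Jin is of this kind, so it need not converge on uncountable state spaces.

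Theorem 3.2(b) concerns the worst joint law for the draws. It does not say that common random numbers are harmful in a particular model. We do not know whether the loss $L^\delta$ can be removed, what the correct power of $K$ is when $K$ is moderate, or what the best exponent $\rho$ is near the critical width.

## Appendix A. Proof of Lemma 3.2

We first show that matching a few moments on a small ball almost suffices to match many moments on the unit ball. We use two classical inequalities, due to Bernstein and V. A. Markov (see Natanson 1964). If $h$ is a polynomial of degree at most $D$, with supremum norm $\|h\|$ on $[-1,1]$, then

$$|h'(t)|\le D\|h\|/\sqrt{1-t^2},\qquad |h^{(k)}(0)|\le D^k\|h\|.$$

**Lemma A1:** There is an absolute constant $C_2\ge1$ with the following property. If $g$ is a polynomial of degree at most $D$, where $D\ge1$, and $|g(t)|\le1+D^2t^2$ on $[-1,1]$, then $|g^{(k)}(0)|\le(C_2D)^k$ for all $k\ge1$.

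*Proof.* Put $a=1/(8D)$ and write $g=\ell+(t^2-a^2)h$ with $\ell$ affine. Since $|\ell(\pm a)|\le2$, we have $|\ell(0)|\le2$ and $|\ell'|\le16D$. For $2a\le|t|\le1$,

$$|h(t)|\le\frac{3+16D|t|+D^2t^2}{3t^2/4}\le151D^2 .$$

On $[-2a,2a]$ we have $|h'|\le2D\|h\|$. Hence $\|h\|\le151D^2+\|h\|/2$, that is, $\|h\|\le302D^2$. Differentiating the decomposition of $g$ and applying Markov's inequality to $h$ gives $|g^{(k)}(0)|\le(21+302k^2)D^k$. □

Let $\mathbb B$ be the closed Euclidean unit ball, in any dimension. We write $\|\psi\|$ for the total variation of a signed measure $\psi$, and $\psi^\pm$ for its positive and negative parts. Put $C_3=e^2C_2$.

**Lemma A2:** Let $\psi$ be a finite signed measure on $\{x\in\mathbb B:\|x\|\le s\}$ that annihilates all polynomials of degree less than $r$, where $r\ge1$. If $C_3Ds\le r$, then there is a signed measure $\omega$ on $\mathbb B$ such that $\psi-\omega$ annihilates all polynomials of degree at most $D$, and

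$$\int(1+D^2\|x\|^2)\,d|\omega|\le\|\psi\|\,(C_3Ds/r)^r .\tag{3}$$

*Proof.* Give $C(\mathbb B)$ the norm $\sup_x|F(x)|/(1+D^2\|x\|^2)$. Let $F$ be a polynomial of degree at most $D$ and norm at most 1. Apply Lemma A1 on each line through the origin. For $\|x\|\le s$, it shows that $F(x)$ differs from its Taylor polynomial of degree $r-1$ at the origin by at most

$$\sum_{k\ge r}\frac{(C_2Ds)^k}{k!}\le\frac{(C_2Ds)^re^{r}}{r!}\le(C_3Ds/r)^r .$$

So the functional $F\mapsto\int F\,d\psi$, on polynomials of degree at most $D$, has norm at most the right side of (3). The Hahn–Banach and Riesz theorems provide $\omega$. □

The measures $\psi^++\omega^-$ and $\psi^-+\omega^+$ have the same mass, say $Z$. Thus

$$\nu_1=(\psi^++\omega^-)/Z,\qquad \nu_0=(\psi^-+\omega^+)/Z\tag{4}$$

are probability measures on $\mathbb B$ with the same moments up to degree $D$.

For the rest of this appendix, put $D=2b$ and $q=1/(16H)$. Let $P_0$ be the law of independent Bernoulli($q$) variables $y_i$, one for each coordinate of $\mathbb B$, and let $\chi_i=(y_i-q)/\sqrt{q(1-q)}$. For $x\in\mathbb B$ define

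$$P_x(y)=P_0(y)\Big[\tfrac12\Big(1+\sum_ix_i\chi_i\Big)^2+\tfrac12\big(1-\|x\|^2\big)\Big].\tag{5}$$

The $\chi_i$ are centered and orthonormal under $P_0$, so $P_x$ is a probability law. It is quadratic in $x$ *whatever the dimension*, which is the feature that correlation makes possible. Conditioning on $y_i=1$ gives

$$P_x(y_i=1)=u(x_i),\qquad u(t)=q+\sqrt{q(1-q)}\,t+\tfrac12(1-2q)t^2 .$$

On $[0,1]$ we have $u'\ge\sqrt q/2$, and on $[0,\sqrt q]$ we have $u\le5q/2$. Also, if $D\sqrt q\ge1$, then

$$|u(t)-q|\le\sqrt q\,|t|+t^2/2\le(\sqrt q/D)(1+D^2t^2).\tag{6}$$

*Proof of part (i).* Work in dimension one. Choose $r\ge2$ with $11^{r-2}\le K-1<11^{r-1}$, so that $r$ is of order $\log K$. Put

$$\gamma=\frac1{800\cdot121^2\,C_3},\qquad\tau=\frac{\gamma r}{2C_3D}.$$

If $C_1$ is large enough, the hypothesis gives $b\ge2r\sqrt H$. Hence $D\sqrt q\ge1$ and $\tau\le\sqrt q$.

Let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange weights for extrapolating from the points $j\tau/r$, $0\le j<r$, to the point $2\tau$. The measure $\psi=\delta_{2\tau}-\sum_j\ell_j\delta_{j\tau/r}$ annihilates polynomials of degree less than $r$, and

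$$\|\psi\|\le1+\sum_{j<r}\frac{(2r)^{r-1}}{j!\,(r-1-j)!}\le1+\frac{(4e)^r}4\le11^r .$$

Apply Lemma A2 with $s=2\tau$. The right side of (3) is at most $(11\gamma)^r\le1$, so in (4) we have $1\le Z\le11^r$.

Let $\Pi_i$ be the distribution of the product type with success probabilities

$$u(t_1),\ \dots,\ u(t_{K-1}),\ u(\tau),$$

where the $t_a$ are independent with law $\nu_i$. The probability of any outcome of $b$ draws has degree at most $D$ in each $t_a$, so the pair is $b$-matched.

Under $\nu_1$ the point $2\tau$ has mass at least $11^{-r}$. Hence some $t_a$ equals $2\tau$ with probability at least $1-e^{-1/121}>1/200$, and

$$\pi_1-u(\tau)\ge\sqrt q\,\tau/400 .$$

The measure $\psi^-$ is supported in $[0,\tau]$, where $u\le u(\tau)$. So (3) and (6) give

$$\pi_0-u(\tau)\le(K-1)\int(u-u(\tau))^+d\nu_0\le(121\gamma)^r\frac{\sqrt q}{D}\le\frac{\sqrt q\,\tau}{800},$$

where the last step uses $r\ge2$ and $1/D\le C_3\tau/\gamma$. Thus $\pi_0\le3q\le1/(4H)$. Also $\pi_1-\pi_0\ge\sqrt q\,\tau/800$, which is of order $\log K/(b\sqrt H)$. □

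*Proof of part (ii).* Work in dimension $2m$, with one coordinate for each literal. Take $C_1\ge2C_3$ and put

$$\tau=\frac{d}{2C_3D\sqrt m}.$$

The hypotheses give $1/D\le\tau\le\sqrt q$ and $\tau\sqrt m\le1$. For $z\in\{0,1\}^m$, let $x(z)$ have entry $\tau$ at each true literal and 0 at each false one. Then $\|x(z)\|=\tau\sqrt m$.

Put $g=u(\tau)-q\ge\sqrt q\,\tau/2$ and $u_*=u(\tau)-g/w\ge q$. For $x\in\mathbb B$, define a type $\lambda_x$ as follows. Draw a single vector $y\sim P_x$. Each term of $f$ is an action, which picks one of its literals $i$ uniformly and sets $W_a=y_i$. The remaining actions, of which there is at least one, succeed independently with probability $u_*$.

At $x=x(z)$, a satisfied term succeeds with probability $u(\tau)$, and an unsatisfied term with probability at most $u_*$. Together with (6), this gives

$$\Phi(\lambda_{x(z)})=u_*+\frac gw f(z),\qquad 0\le\Phi(\lambda_x)-u_*\le\frac{\sqrt q}{D}(1+D^2\|x\|^2)\quad(x\in\mathbb B).\tag{7}$$

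By linear programming duality, there is a function $\varphi$ on $\{0,1\}^m$ that is orthogonal to all polynomials of degree less than $d$ and satisfies $\sum_z|\varphi(z)|=1$ and $\sum_z\varphi(z)f(z)>1/3$. Put $\psi=\sum_z\varphi(z)\delta_{x(z)}$. Since $x(z)$ is affine in $z$, the measure $\psi$ annihilates polynomials of degree less than $d$.

Apply Lemma A2 with $r=d$ and $s=\tau\sqrt m$. The right side of (3) equals $2^{-d}$, so in (4) we have $1/2\le Z\le1$. Let $\Pi_i$ be the distribution of $\lambda_x$ when $x\sim\nu_i$. By (5), $\lambda_x^{\otimes b}$ has total degree at most $D$ in $x$, so the pair is $b$-matched. By (3) and (7),

$$Z(\pi_1-\pi_0)=\int\big(\Phi(\lambda_x)-u_*\big)\,d(\psi-\omega)\ge\frac{g}{3w}-\frac{2^{-d}\sqrt q}{D}\ge\frac{\sqrt q\,\tau}{12w}=\frac{d}{192\,C_3\,w\,b\sqrt{mH}}.$$

The same bounds give $\pi_0\le u(\tau)+2^{1-d}\sqrt q/D\le4q=1/(4H)$. □

## Appendix B. Proof of Lemma 3.4

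Let $Y$ have law $P$ on $G$, with mean $\mu$ and standard deviation $\sigma$. A *rule of degree $d$* assigns to each $P$ a probability distribution on a finite set, each probability being a polynomial of degree at most $d$ in the numbers $P(y)$. Drawing one copy of $Y$ is a rule of degree 1.

Suppose that rules are run in succession, each chosen according to the earlier outputs, and that their degrees total at most $d$ on every run. Then any function of the outputs is a rule of degree $d$, because the probability of a run is a product of polynomials. We may therefore reason about rules as we would about randomized algorithms, although a rule of degree $d$ cannot in general be simulated from $d$ observations.

We need three preliminary results. The first uses the amplitude estimation kernel of Brassard et al. (2002). The second uses the unitary operator of Kothari and O'Donnell (2023), and the third follows their reduction from estimation to testing.

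**Lemma B1:** For every integer $N\ge1$, some rule of degree $O(N)$ outputs $\hat\sigma\ge0$ such that $|\hat\sigma-\sigma|\le1/N$ with probability at least $0.95$.

*Proof.* Put $h=35N$ and $F(t)=|h^{-1}\sum_{k=0}^{h-1}e^{2ikt}|^2$. Then $\sum_{j=0}^{h-1}F(t-\pi j/h)=1$ for all $t$. Write $\sigma=\sin\phi$, and output $|\sin(\pi j/h)|$ with probability

$$\tfrac12\big[F(\phi-\pi j/h)+F(-\phi-\pi j/h)\big].$$

This is an even trigonometric polynomial of degree less than $h$ in $2\phi$. It is therefore a polynomial in $\cos2\phi=1-2\sigma^2$, and has degree at most $2h$ in $P$.

We have $F(t)\le\pi^2/(2h\,\mathrm{dist}(t,\pi\mathbb Z))^2$. For either sign, the indices $j$ with $\mathrm{dist}(\pm\phi-\pi j/h,\pi\mathbb Z)>11\pi/h$ therefore have total weight at most $\frac12\sum_{k\ge11}k^{-2}\le1/20$. For every other index, the error is at most $11\pi/h<1/N$. □

**Lemma B2:** Let $Z$ be a given real function of $Y$, and let $h\ge1$ be an integer. Some rule of degree $2h$ accepts or rejects in such a way that, whenever $E[Z^2]\le0.01$:

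- it accepts with probability at least $0.64$ if $h|E[Z]|\le0.1$;
- it accepts with probability at most $0.26$ if $h|E[Z]|\ge2$.

*Proof.* On the complex space $L^2(P)$, let $U$ be multiplication by $(1-iZ)/(1+iZ)$ followed by the reflection $f\mapsto2E[f]-f$. Then $U$ is unitary. Put $A=h^{-1}\sum_{k=0}^{h-1}U^k$, and accept with probability $\|A\mathbf 1\|^2\in[0,1]$. Each value $(U^k\mathbf 1)(y)$ has degree at most $k$ in $P$, so the rule has degree at most $2h$.

For $\zeta=1+iZ$, direct calculation gives

$$U\zeta-\zeta=-2iE[Z]\,\mathbf 1 .\tag{8}$$

Hence $\|A\zeta-\zeta\|\le h|E[Z]|$. In the first case, $\|A\mathbf 1\|\ge\|\zeta\|-h|E[Z]|-\|Z\|\ge0.8$. In the second case, applying $A$ to (8) and telescoping gives $\|A\mathbf 1\|\le\|\zeta\|/(h|E[Z]|)\le\sqrt{1.01}/2$. □

**Lemma B3:** For every integer $N\ge1$, some rule of degree $O(N)$ outputs an interval that, with probability at least $0.9$, contains $\mu$ and has length at most $\sigma/N+1/N^2$.

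*Proof.* Use Lemma B1 and put $s=\hat\sigma+1/N$. With probability at least $0.95$, we have $\sigma\le s\le\sigma+2/N$. Assume that this holds. Put $\epsilon_j=5s2^{-j}$ and $J=\lceil\log_2(20N)\rceil$. Draw $t_0\sim P$. By Chebyshev's inequality, $|t_0-\mu|\le\epsilon_0$ with probability at least $0.96$.

At stage $j=0,\dots,J-1$, suppose that $|t_j-\mu|\le\epsilon_j$. For each of the 41 points $t=t_j+k\epsilon_j/20$, $|k|\le20$, apply Lemma B2 with $Z=(Y-t)/(125s)$ and $h=100\cdot2^j$. Then $E[Z^2]\le101/125^2<0.01$ and $h|E[Z]|=4|\mu-t|/\epsilon_j$.

Decide each test by the majority of $O(J-j)$ repetitions. Except with probability $2^{j-J}/100$, every point within $\epsilon_j/40$ of $\mu$ is then accepted, and every point at distance at least $\epsilon_j/2$ is rejected. A point of the first kind exists. Let $t_{j+1}$ be the first accepted point, or $t_j$ if there is none. Outside the exceptional event, $|t_{j+1}-\mu|\le\epsilon_{j+1}$.

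Output the interval with center $t_J$ and radius $s/(4N)\ge\epsilon_J$. The failure probabilities total at most $0.1$, and the degree is $O(N)+O(\sum_{j<J}2^j(J-j))=O(N)$. □

We now complete the proof of Lemma 3.4. Put $\epsilon=\sigma/N+1/N^2$ and $J=\lceil\log_2N\rceil$. For $j=0,\dots,J$, run the rule of Lemma B3 with parameter $\lceil N/2^j\rceil$ an odd number $O(\log K+j)$ of times. Let $I_j$ be the interval from the median left endpoint to the median right endpoint. If a majority of these runs succeed, then

$$\mu\in I_j\subseteq[\mu-4^j\epsilon,\ \mu+4^j\epsilon].\tag{9}$$

By Hoeffding's inequality, the number of runs can be chosen so that (9) fails with probability at most $32^{-j}/(2K)$.

Start from 0 and project successively onto $I_0,I_1,\dots,I_J$, and finally onto $[0,1]$. Call the result $\tilde\mu$. Projection onto an interval containing $\mu$ cannot increase the distance to $\mu$. Hence $|\tilde\mu-\mu|\le4^j\epsilon$ whenever (9) holds at levels $j,\dots,J$, and so

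$$P\big(|\tilde\mu-\mu|>4^j\epsilon\big)\le32^{-j}/K\qquad(j\ge0).$$

For $j>J$ this is trivial, since $4^j\epsilon>1$.

Apply this rule to at most $K$ laws. By a union bound, the largest normalized error has second moment at most $1+\sum_{j\ge0}16^{j+1}32^{-j}=33$. Rounding $\tilde\mu$ down to $G$ adds at most 1 to each normalized error. Since $(\sqrt{33}+1)^2<49$, the rounded outputs satisfy (1).

Let $R_P$ be the law of the rounded output. Its degree is at most

$$b=O\Big(\sum_{j=0}^J N2^{-j}(\log K+j)\Big)=O(N\log K).$$

Finally, a monomial $P(y_1)\cdots P(y_k)$ with $k\le b$ is the expectation of $\mathbf 1\{Y_1=y_1,\dots,Y_k=y_k\}$. Expanding $R_P(v)$ in monomials therefore gives the required function $g$. □
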